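# Approximate Dominance in Noisy PCP-Nets Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

### Abstract

A PCP-net describes a random CP-net, and a dominance query asks for the probability that one outcome is preferred to another. We show that uncertainty does not make this query easy to approximate. Suppose that every statement of an acyclic binary CP-net is reversed independently with probability $\delta$. For every sufficiently small fixed $\delta>0$, it is PSPACE-complete to distinguish dominance probability $1-O(\delta)$ from $O(\delta)$. This holds for graphs of bounded degree and outcomes that differ on two features. Thus the smoothed complexity of dominance is as high as possible. We also show that approximation is NP-hard at every noise level, including uniformly random tables, on graphs of logarithmic in-degree. Consequently, for random PCP-tables on a worst-case graph, no efficient estimate improves on the trivial mean error of $1/4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

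## 1. Introduction

A system that acts for a person needs a model of that person's preferences, and the model is rarely exact. CP-nets (Boutilier et al., 2004) describe preferences over a combinatorial domain by local statements, one for each feature and each assignment to its parents. PCP-nets (Bigot et al., 2013; Cornelio et al., 2013) make each statement an independent random choice. The randomness can stand for elicitation errors or for disagreement in a population.

The basic way to compare two outcomes in a PCP-net is to compute the probability that one dominates the other. Cornelio et al. (2021) bound this probability from both sides on polytrees. They find their lower bound very accurate on random instances, and they use it to decide which outcome is more likely to win. We ask whether any efficient method can do this for acyclic networks in general.

**Motivation and Semantics.** A CP-net is a PCP-net with probabilities 0 and 1, so hardness results carry over formally. This says nothing about networks in which *every* statement is uncertain, and there are reasons to hope that those are easier. Random CP-nets tend to have short flipping sequences in experiments (Allen et al., 2017). Moreover, any constant amount of noise defeats the NP-hardness construction of Boutilier et al. (2004) and the #P-hardness construction of Bigot et al. (2013): their instances become easy to approximate additively (Proposition 1). The question is therefore one of smoothed complexity (Spielman & Teng, 2004). Is dominance hard only when all the tables are exactly right?

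**Summary of Results.** Write $C^\delta$ for the PCP-net that reverses each statement of a CP-net $C$ independently with probability $\delta$.

Our main result, Theorem 1, is that for small fixed $\delta$ it is PSPACE-complete to decide whether the dominance probability in $C^\delta$ is close to 1 or close to 0. The graph is acyclic and has bounded degree, and the outcomes differ on two features. It follows that the decisional dominance problem of Cornelio et al. (2021) is PSPACE-hard even with a constant margin. We also obtain, unconditionally, networks whose shortest flipping sequences remain exponentially long after perturbation.

The noise rate in Theorem 1 is independent of the size of the network, but it is very small. Theorem 2 covers every $\delta\in(0,1/2]$ and gives NP-hardness for logarithmic in-degree. At $\delta=1/2$ the tables are uniformly random, so the graph alone encodes the hard problem.

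**Related Work.** Dominance is PSPACE-complete for CP-nets with cycles (Goldsmith et al., 2008). For acyclic binary CP-nets it is NP-hard, already with three parents (Lukasiewicz & Malizia, 2019), and Boutilier et al. (2004) asked whether it lies in NP. Theorem 1 with $\delta=0$ gives PSPACE-completeness for that problem, but our subject is $\delta>0$.

The closest reduction is due to Jonsson, Jonsson, and Lööw (2013), who encode quantified formulas in noiseless planning problems with acyclic causal graphs. We share their general plan of stepping through the assignments with an acyclic network. We also use bundles of redundant gates (von Neumann, 1956), expanders for restoring them (Pippenger, 1985), and the two-rail signals, latches and C-elements of asynchronous circuit design (see Muller & Bartky, 1959). The switch in Section 6 adapts the choice gadget of Boutilier et al. (2004).

Classical fault tolerance protects the value to which a circuit settles. Dominance instead concerns all flipping sequences. A sequence is chosen after the faults are known, can hold a bundle halfway between two values, and can exploit one fault exponentially often. Our main technical contribution is a way to count the changes of a noisy signal along any such sequence with only an additive loss (Lemma 3).

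Smoothed hardness is known for Kemeny and Slater rankings (Xia & Zheng, 2021), Nash equilibria (Boodaghians et al., 2020) and neural network verification (Soltanalian, 2026). Those results concern NP or PPAD. Hirahara and Ohsaka (2024) prove PSPACE-hardness of approximation for reconfiguration problems, where constraints may be violated but the transition rule is not perturbed. We do not use their theorem or any other probabilistically checkable proofs.

**Organization.** Section 2 gives background and Section 3 defines the noise model. Section 4 develops the fault-tolerant gadgets. Section 5 presents the PSPACE-completeness result, Section 6 treats all noise levels, and Section 7 concludes. The proofs are in Appendix A.

## 2. Background and Preliminaries

### 2.1 CP-nets

All variables (features) have domain $\{0,1\}$, all dependency graphs are acyclic, and all tables are complete and written out explicitly.

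**Definition 1.** *A CP-net consists of a directed acyclic graph on a set of variables and, for each variable $X$, a table $f_X:\{0,1\}^{Pa(X)}\to\{0,1\}$. The row $f_X(u)$ is the preferred value of $X$ when its parents have the values $u$.*

An *outcome* assigns a value to every variable. An *improving flip* changes one variable to its currently preferred value. A *run* is a sequence of outcomes, indexed by times $0,1,\dots,T$, in which each step is an improving flip. For $o\neq o'$, we say that $o$ *dominates* $o'$, and write $o>o'$, if there is a run from $o'$ to $o$.

A variable is *enabled* when its preferred value is 1. A variable that rises from 0 to 1 is enabled just before it does so. While the parents of a variable stay constant, it flips at most once. The legality of a flip never depends on the descendants of the variable.

### 2.2 PCP-nets

**Definition 2.** *A PCP-net $\mathcal Q$ specifies a graph and, for each row, the probability that it prefers 1. Drawing all rows independently gives an induced CP-net. The dominance probability $\mathbb P_{\mathcal Q}(o>o')$ is the probability that $o>o'$ in the induced CP-net.*

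Let $X$ be the first variable, in a topological order, on which $o$ and $o'$ differ. By induction, no earlier variable flips in a run from $o'$ to $o$. Hence the row of $X$ at the common values of its parents must prefer the value in $o$. We call this the *leading row*. If it prefers that value with probability $\rho$, then

$$0\le \mathbb P_{\mathcal Q}(o>o')\le\rho. \tag{1}$$

The *decisional dominance* problem of Cornelio et al. (2021) asks which of $\mathbb P_{\mathcal Q}(o>o')$ and $\mathbb P_{\mathcal Q}(o'>o)$ is larger.

### 2.3 Expanders

For every positive integer $a$ there is an explicit 8-regular multigraph on $a^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory, Linial, & Wigderson, 2006, Theorem 8.2). We need only the following standard consequence. The *density* of a subset is its relative size, and neighbours are counted with multiplicity. Throughout the paper, $\eta=1/256$.

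**Lemma 1.** *There is a constant $d$ such that, for every power $w$ of 4, one can construct in time polynomial in $w$ a $d$-regular multigraph $G_w$ on $\{0,\dots,w-1\}$ with the following property. If $S$ has density at most $\mu$, then the vertices with at least a fraction $\mu+1/8$ of their neighbours in $S$ have density at most $\eta$.*

## 3. Noisy PCP-nets

**Definition 3.** *A PCP-net is $\delta$-close to a CP-net $C$ if it has the same graph and each row disagrees with $C$ with probability at most $\delta$. If all these probabilities equal $\delta$, the PCP-net is denoted by $C^\delta$.*

**Example 1.** Consider a path $R\to X_1\to\dots\to X_n\to O$. The root $R$ prefers 1, $X_1$ prefers the negation of $R$, and every other variable prefers the value of its parent. Let $o'$ be all zeros, and let $o$ be 1 exactly on $R$ and $O$. Then $o>o'$: raise $X_1,\dots,X_n,O$, then raise $R$, and then lower $X_1,\dots,X_n$.

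Under noise, each $X_i$ receives a constant table with probability $2\delta(1-\delta)$. Such a variable cannot rise and return, so it cuts the path. The dominance probability drops to at most $\delta+(1-2\delta(1-\delta))^n$.

So noise cuts long wires. It also makes shallow networks easy.

**Proposition 1.** *Fix $\delta,\varepsilon>0$ and bounds on the in-degree and on the length of directed paths. For PCP-nets within these bounds whose probabilities lie in $[\delta,1-\delta]$, the dominance probability can be computed to additive error $\varepsilon$ in polynomial time.*

A hard noisy instance of bounded in-degree must therefore carry information over many levels, although a constant fraction of its tables are wrong.

## 4. Counting in the Presence of Faults

### 4.1 Bundles and Signals

We build CP-nets whose variables are partitioned into *bundles*. A bundle $B$ of *width* $w$, a power of 4, has one variable for each vertex of $G_w$. For each index $i$ we define two tests:

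- $\mathrm{hi}(B)_i$ holds if at least $3/4$ of the neighbours of $i$ have value 1 in $B$;
- $\mathrm{lo}(B)_i$ holds if at least $3/4$ of them have value 0.

A *signal* $V=(V^0,V^1)$ is a pair of bundles of equal width, called its *rails*. For $b\in\{0,1\}$ we define the test

$$[V=b]\;=\;\mathrm{hi}(V^b)\wedge\mathrm{lo}(V^{1-b}).$$

Each bundle has a *rule*, which is a formula built with $\wedge$ and $\vee$ from tests on earlier bundles. Variable $i$ of the bundle prefers 1 exactly when the rule holds at index $i$. Its parents are the variables that these tests inspect. Indices are reduced modulo the width of the bundle being read.

**Definition 4.** *Let $C$ be built in this way, and let $C'$ be a CP-net on the same graph. A variable is faulty if its tables in $C$ and $C'$ differ. We call $C'$ a mild variant of $C$ if the faulty variables have density at most $\eta$ in every bundle.*

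The faulty tables are arbitrary. A bundle of width 1 has no fault in a mild variant.

### 4.2 Phases

Fix a run of a mild variant. An *interval* is a set of consecutive times. For a test or rule $\pi$ and an interval $I$, let $\|\pi\|_I$ be the density of the indices at which $\pi$ holds *at some time* in $I$. Different indices may use different times. Likewise, $\|\mathrm{en}(B)\|_I$ is the density of the variables of $B$ that are enabled at some time in $I$.

These quantities are monotone and subadditive in $I$. If $B$ has rule $\pi$, evaluated over the indices of $B$, then

$$\|\mathrm{en}(B)\|_I\le\|\pi\|_I+\eta. \tag{2}$$

**Definition 5.** *A signal $V$ excludes $b$ on $I$ if $\|[V=b]\|_I\le2\eta$. It is steady on $I$ if it excludes at least one value. Its number of phases $\mathrm{ph}(V,I)$ is the least size of a partition of $I$ into intervals on which $V$ is steady.*

A signal is steady on any interval on which its variables do not change. Indeed, either the ones or the zeros of $V^0$ have density at most $1/2$, and Lemma 1 applies. Hence $\mathrm{ph}(V,I)\le|I|$. The number of phases is also monotone and subadditive in $I$.

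A bundle in which few variables are enabled can look high and later low, but not the reverse.

**Lemma 2.** *If $\|\mathrm{en}(B)\|_I\le1/8$, then $I$ splits into an initial interval $I^-$ and a final interval $I^+$, possibly empty, such that $\|\mathrm{lo}(B)\|_{I^-}\le\eta$ and $\|\mathrm{hi}(B)\|_{I^+}\le\eta$.*

**Lemma 3.** *Let $W$ be a signal and $I$ an interval.*

*(a) If $\|\mathrm{en}(W^c)\|_I\le1/8$ for both values of $c$, then $W$ is steady on $I$.*

*(b) Suppose that $I$ is partitioned into $m$ intervals $J$, each with $\|\mathrm{en}(W^c)\|_J\le1/16$ for some $c$ depending on $J$. Then $\mathrm{ph}(W,I)\le m+1$.*

The coefficient 1 of $m$ in part (b) is essential to our reduction. We will multiply and divide numbers of phases by exponentially large factors, and the two operations must cancel.

### 4.3 Gadgets

Table 1 defines five ways to build a signal $W$. In Gate, $\psi$ is a disjunction of at most three tests of the form $[U=b]$. Double uses an auxiliary signal $V'=\mathrm{Copy}(V)$. Halve uses an auxiliary signal $M$, *both* of whose rails have the rule $[V=1]$. All signals in a gadget have the same width, except that a Copy may be four times as wide as its input.

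| $W$ | Rule of the rail $W^c$ | Upper bound on $\mathrm{ph}(W)$ |
|---|---|---|
| $\mathrm{Copy}(V)$ | $[V=c]$ | $\mathrm{ph}(V)+1$ |
| $\mathrm{Gate}(V,\psi)$ | $[V=c]\wedge\psi$ | $\mathrm{ph}(V)+1$ |
| $\mathrm{Join}(U,V)$ | $[U=c]\wedge[V=c]$ | $\min\{\mathrm{ph}(U),\mathrm{ph}(V)\}+1$ |
| $\mathrm{Double}(V)$ | $([V=0]\wedge[V'=c])\vee([V=1]\wedge[V'=1-c])$ | $2\,\mathrm{ph}(V)+1$ |
| $\mathrm{Halve}(V)$ | $[V=0]\wedge[M=c]$ | $\lceil\mathrm{ph}(V)/2\rceil+1$ |

Table 1: The five gadgets.

**Lemma 4.** *The bounds in Table 1 hold on every nonempty interval of every run of a mild variant. Moreover, $\mathrm{Gate}(V,\psi)$ is steady on any interval on which all the values tested by $\psi$ are excluded.*

Iterating the last two bounds gives

$$\mathrm{ph}(\mathrm{Double}^q(V))+1\le2^q(\mathrm{ph}(V)+1),\qquad \mathrm{ph}(\mathrm{Halve}^r(V))\le3+2^{-r}\,\mathrm{ph}(V). \tag{3}$$

### 4.4 The Blueprint

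Lemma 4 limits what a run can do. To construct runs, we use a smaller network.

**Definition 6.** *The blueprint of $C$ is the CP-net with one variable for each bundle and the same rules, where $\mathrm{hi}(B)$ means $B=1$ and $\mathrm{lo}(B)$ means $B=0$.*

In the blueprint, a signal *has value* $b$ if $V^b=1$ and $V^{1-b}=0$. To *update* a signal is to give both rails their preferred values.

**Example 2.** Let $W=\mathrm{Halve}(V)$ in the blueprint. When $V$ has value 1, we raise both rails of $M$. When $V$ later has value 0, we choose $c$, lower $M^{1-c}$, and update $W$. This gives $W$ the value $c$, whatever the earlier state of $M$ and $W$.

**Lemma 5.** *Suppose that every bundle reads either at most eight bundles no wider than itself, or one bundle four times as wide. Suppose that the blueprint has a run from the zero outcome to an outcome in which only bundles of width 1 have value 1. Then every mild variant has a run from the zero outcome to the corresponding outcome.*

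## 5. Dominance under Constant Noise

### 5.1 The Construction

Let $\Phi$ be a closed quantified Boolean formula. Its variables $x_1,\dots,x_n$ are quantified in this order, and its matrix has $m$ clauses of at most three literals, where $n,m\ge1$. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer & Meyer, 1973).

We may assume that each variable occurs in at most three clauses. To arrange this, replace the occurrences of $x$ by new innermost existential variables $y_1,\dots,y_t$, and add the implications $x\to y_1\to\dots\to y_t\to x$. For $a\in\{0,1\}^j$, we write $\Phi[a]$ for the formula obtained by fixing the first $j$ variables to $a$.

Let $s=2^p$ be the least power of two with $s\ge\max\{n,m,16\}$. Set

$$N=s^4=4^{2p},\qquad q_j=j(2p+3),\qquad r_j=q_j+2p+1=q_{j+1}-2.$$

The CP-net $C_\Phi$ has five parts. Bundles have width $N$ unless stated otherwise.

1. **Source.** The root $R$ has width 1 and prefers 1. The signal $S_0$ has width 1, and both its rails have rule $\mathrm{lo}(R)$. For $1\le i\le2p$, the signal $S_i=\mathrm{Copy}(S_{i-1})$ has width $4^i$. Put $X_0=S_{2p}$.

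2. **Clock.** For $1\le j\le n+1$, let $X_j=\mathrm{Double}^{q_j}(X_{j-1})$.

3. **Matrix.** Let $\psi_t$ be the $t$-th clause, with $x_j$ replaced by $[X_j=1]$ and $\neg x_j$ by $[X_j=0]$. Put $Y_0=X_{n+1}$, $Y_t=\mathrm{Gate}(Y_{t-1},\psi_t)$ for $1\le t\le m$, and $Z_{n+1}=Y_m$.

4. **Quantifiers.** For $j=n,\dots,1$, if $x_j$ is existential, let $Z_j=\mathrm{Halve}^{r_j}(Z_{j+1})$. If it is universal, let, for $b\in\{0,1\}$,
$$E_j^b=\mathrm{Gate}(Z_{j+1},[X_j=b]),\qquad D_j^b=\mathrm{Halve}^{r_j}(E_j^b),\qquad Z_j=\mathrm{Join}(D_j^0,D_j^1).$$
Here each $E_j^b$ and each $D_j^b$ is a whole signal.

5. **Output.** The bundle $H_1$ has rule $[Z_1=1]$. For $2\le i\le11$, the bundle $H_i$ has rule $\mathrm{hi}(H_{i-1})\wedge[Z_1=i\bmod2]$. Put $F_0=H_{11}$. For $1\le i\le2p$, the bundle $F_i$ has width $N/4^i$ and rule $\mathrm{hi}(F_{i-1})$. The single variable of $F_{2p}$ is $O$.

Let $o'$ be the zero outcome, and let $o$ be 1 exactly on $R$ and $O$.

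The clock runs through the assignments. Truth is represented by activity: $Z_j$ can alternate many times while the current subformula is true. While it is false, stored values can still produce some alternations, and the Halve gadgets remove them before they accumulate.

### 5.2 The Main Result

**Lemma 6.** *Consider a run of a mild variant of $C_\Phi$. Let $1\le j\le n+1$, and let $a\in\{0,1\}^{j-1}$ be such that $\Phi[a]$ is false. Let $I$ be an interval on which $X_i$ excludes $1-a_i$ for all $1\le i<j$. Then $\mathrm{ph}(Z_j,I)\le s$, and $\mathrm{ph}(Z_j,I)\le5$ if $j\le n$.*

**Lemma 7.** *If $Z_1$ has at most five phases in a run of a mild variant that starts at $o'$, then $O$ stays 0.*

**Lemma 8.** *If $\Phi$ is true, then the blueprint of $C_\Phi$ has a run from $o'$ to $o$.*

Together with Lemma 5, these show that every mild variant entails $o>o'$ if and only if $\Phi$ is true.

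**Theorem 1.** *There are constants $k$ and $K\ge1$ with the following property. The CP-net $C_\Phi$ can be built in polynomial time and has in-degree and out-degree at most $k$. For every $\delta\ge0$ and every PCP-net $\mathcal Q$ that is $\delta$-close to $C_\Phi$:*

- *if $\Phi$ is true, then $\mathbb P_{\mathcal Q}(o>o')\ge1-K\delta$;*
- *if $\Phi$ is false, then $\mathbb P_{\mathcal Q}(o>o')\le K\delta$.*

*Hence, for every fixed rational $0<\delta<1/(2K)$, distinguishing these two cases is PSPACE-complete for PCP-nets $C^\delta$ with degrees at most $k$ and outcomes that differ on two variables.*

Two differing variables are necessary, since with one the dominance probability is just that of the leading row. The proof uses only that each table is wrong with small probability and that these events are pairwise independent. The rows within a table may be correlated, and an adversary may choose the wrong tables.

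### 5.3 Consequences

**Corollary 1.1.** *Fix a rational $\delta$ with $0<\delta\le1/(100K)$. The following hold for acyclic binary networks of bounded degree.*

*(a) Decisional dominance is PSPACE-hard, even if all row probabilities lie in $[\delta,1-\delta]$ and the two dominance probabilities differ by at least $1/4$.*

*(b) Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time algorithm, given a CP-net drawn from $C^\delta$, decides whether $o>o'$ with success probability at least $3/4$ for all $C,o,o'$. The probability is over both the draw and the algorithm's coins.*

*(c) There are CP-nets $C$ with arbitrarily large numbers $v$ of variables, and outcomes $o,o'$, with the following property. With probability at least $0.99$, a CP-net drawn from $C^\delta$ entails $o>o'$ and every run from $o'$ to $o$ has length $2^{\Omega(v^{2/7})}$.*

## 6. Dominance at Every Noise Level

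When $\delta$ is large, most tables are faulty and Section 4 no longer applies. We now give a reduction that uses only the graph. Fix a rational $\delta\in(0,1/2]$. For a graph $G$ with a single root $R$, let $\mathcal U_\delta(G)$ be the PCP-net $C^\delta$, where in $C$ the root prefers 1 and every other row prefers 0. Thus $\mathcal U_{1/2}(G)$ is the uniform distribution over all tables on $G$.

### 6.1 Random Switches

A *switch* consists of variables $A_0,A_1$ with parent $R$, and *outputs* $T_0,T_1$ with parents $R,A_0,A_1$. Suppose that $R$ prefers 1. A *local run* is a run on these five variables from the zero outcome to the outcome in which only $R$ is 1. A run *uses* a variable if that variable is 1 at some time.

Given the tables of the switch, let $u_b=1$ if some local run uses $T_b$, and $u_b=0$ otherwise. Let $u_*$ be the largest number of outputs used by a single local run.

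**Lemma 9.** *There are rational constants $\gamma>0$ and $0<\tau<1$, depending only on $\delta$, such that $\mathbb E u_0=\mathbb E u_1=\tau+\gamma$ and $\mathbb E u_*=2\tau-2\gamma$.*

So in a large group of switches, a run can use a fraction $\tau$ of the outputs of either kind, but not of both kinds. The group behaves as a Boolean variable.

### 6.2 The Reduction

Let $\varphi$ be a 3-CNF formula with at most $n$ variables and at most $n$ clauses. Set $\ell=\lceil\ln(6n^2)/(2\gamma^2)\rceil$ and $t=\lceil\tau\ell\rceil$. The graph $G_\varphi$ has a root $R$ and $\ell$ switches for each variable $x$ of $\varphi$. Their outputs $T_1$ belong to the literal $x$, and their outputs $T_0$ belong to $\neg x$.

A *probe* of a clause is obtained by choosing $\ell-t+1$ outputs of each of its literals and taking the union. The total number of probes is $\nu\le n8^\ell$. Set

$$g=\lceil\log_2(2n\nu)\rceil,\qquad h=\lceil2\delta^{-2}\ln(2n\nu g)\rceil.$$

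For each probe we add $g$ disjoint *detectors*. A detector consists of $h$ *relays*, each having the probe as its parent set, and one *terminal*, whose parents are these relays. Let $o'$ be the zero outcome, and let $o$ be 1 exactly on $R$ and the terminals.

**Theorem 2.** *Fix a rational $\delta\in(0,1/2]$. The PCP-net $\mathcal Q=\mathcal U_\delta(G_\varphi)$ can be built in polynomial time. It has in-degree $O(\log n)$, and its directed paths have at most four edges. Moreover:*

- *if $\varphi$ is satisfiable, then $\mathbb P_{\mathcal Q}(o>o')\ge(1-\delta)(1-1/n)$;*
- *otherwise, $\mathbb P_{\mathcal Q}(o>o')\le1/n$.*

Here the leading row has probability $1-\delta$. So it is NP-hard to tell at which end of the trivial interval (1) the dominance probability lies.

### 6.3 Random PCP-tables

The experiments of Cornelio et al. (2021) draw each row probability uniformly from $[0,1]$, on random graphs. Theorem 2 determines what can be guaranteed for such tables on arbitrary graphs.

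**Corollary 2.1.** *Draw all row probabilities independently and uniformly from a fixed finite set of rationals in $[0,1]$ that is symmetric about $1/2$. Estimating the dominance probability by $\rho/2$, with $\rho$ as in (1), has mean absolute error at most $1/4$ for every acyclic graph and every pair of distinct outcomes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $1/4-\varepsilon$ for all graphs and pairs, for any fixed $\varepsilon>0$.*

## 7. Conclusions and Future Work

The hardness of dominance does not depend on exactly specified preferences. It remains PSPACE-complete under a fixed rate of independent errors, and it remains NP-hard when the tables are uniformly random. An efficient approximation with a general guarantee must therefore restrict the dependency graph, and at small noise rates bounded degree is not a sufficient restriction.

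We have not optimized the constants $k$ and $K$, and they are enormous. Two questions remain open. The first is whether additive approximation is tractable when the in-degree is bounded and the noise is large, a case that neither theorem covers. The second is whether, for uniformly random tables on any acyclic graph, it is unlikely that $o>o'$ holds without a run of polynomial length. By Corollary 1.1(c), a positive answer would show that small and large noise behave differently.

## Appendix A. Proofs

**Proof of Lemma 1.** Take a fixed power of the graph cited in Section 2.3, so that its normalized adjacency matrix $A$ has nontrivial eigenvalues of absolute value at most $\lambda=1/64$. If $S$ has density $\sigma\le\mu$, then

$$\sum_i\big((A\mathbf 1_S)_i-\sigma\big)^2\le\lambda^2\sigma(1-\sigma)w\le\lambda^2w/4.$$

Each vertex in question contributes at least $1/64$ to the sum. So there are at most $16\lambda^2w=\eta w$ of them. □

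**Proof of Proposition 1.** Let $\Delta$ be the set of variables on which $o$ and $o'$ differ, and let $k$ bound the in-degree. With probability at least $\delta^{2^k}$, all rows of a given variable of $\Delta$ prefer its value in $o'$, which rules out $o>o'$. These events are independent, so the dominance probability is at most $(1-\delta^{2^k})^{|\Delta|}$. If this is at most $\varepsilon$, output 0.

Otherwise $|\Delta|$ is bounded by a constant, and so is the number of its ancestors. Deleting from a run all flips outside $\Delta$ and its ancestors leaves a run with the same endpoints. We can therefore compute the probability by enumerating the tables of a subnetwork of constant size. □

**Proof of Lemma 2.** Let $I^+$ begin at the first time in $I$ at which fewer than half of the variables of $B$ are 1. If there is no such time, let $I^+$ be empty.

A variable that is 1 at some time in $I^+$ is either 1 at the start of $I^+$ or rises during it. Such variables have density at most $1/2+1/8=5/8$. If $\mathrm{hi}(B)_i$ holds at some time in $I^+$, then at least $3/4$ of the neighbours of $i$ are among them. Lemma 1 gives $\|\mathrm{hi}(B)\|_{I^+}\le\eta$.

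At the last time of $I^-$, at most half of the variables are 0. A variable that is 0 at some time in $I^-$ is either 0 at that last time or rises during $I^-$. These variables also have density at most $5/8$, so $\|\mathrm{lo}(B)\|_{I^-}\le\eta$. □

**Proof of Lemma 3.** (a) Apply Lemma 2 to each rail $W^c$, obtaining $I=I_c^-\cup I_c^+$. Choose $c$ with $I_c^-\subseteq I_{1-c}^-$. Then $I=I_{1-c}^-\cup I_c^+$, and

$$\|[W=c]\|_I\le\|\mathrm{lo}(W^{1-c})\|_{I_{1-c}^-}+\|\mathrm{hi}(W^c)\|_{I_c^+}\le2\eta.$$

(b) Label each of the $m$ intervals with a value $c$ as in the hypothesis. Divide the sequence of intervals into maximal stretches with equal labels, of lengths $m_1,\dots,m_z$.

Consider a stretch of length $m_i$ with label $c$. Group its intervals into $\lceil m_i/2\rceil$ consecutive groups of at most two. On each group we have $\|\mathrm{en}(W^c)\|\le1/8$. Lemma 2 splits the group into a first piece with $\|[W=1-c]\|\le\eta$ and a second piece with $\|[W=c]\|\le\eta$. Counting empty pieces, the stretch has $2\lceil m_i/2\rceil\le m_i+1$ pieces.

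The next stretch has label $1-c$. Its first piece and the last piece of the present stretch therefore both satisfy $\|[W=c]\|\le\eta$. We merge them, and $W$ excludes $c$ on their union. Each stretch has at least two pieces, so no piece is merged twice. We are left with at most

$$\sum_{i=1}^z(m_i+1)-(z-1)=m+1$$

intervals, and $W$ is steady on each. □

**Proof of Lemma 4.** We use (2) and the inequality $7\eta\le1/16$ throughout.

*Copy, Gate and Join.* If an input signal excludes $c$ on an interval, then $\|\mathrm{en}(W^c)\|\le3\eta$ there. This also holds for a wider Copy, because it repeats every index equally often. Lemma 3(b) gives the three bounds. If all the values tested by $\psi$ are excluded, then both rails of the Gate satisfy $\|\mathrm{en}\|\le7\eta$, and Lemma 3(a) applies.

*Double.* The common refinement of optimal partitions for $V$ and $V'$ has at most $\mathrm{ph}(V)+\mathrm{ph}(V')-1\le2\,\mathrm{ph}(V)$ intervals. On one of them, suppose that $V$ excludes $a$ and $V'$ excludes $b$, and put $c=a\oplus b\oplus1$. One term in the rule of $W^c$ contains $[V=a]$, and the other contains $[V'=b]$. Hence $\|\mathrm{en}(W^c)\|\le5\eta$, and Lemma 3(b) applies.

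*Halve.* Group the intervals of an optimal partition for $V$ into $\lceil\mathrm{ph}(V)/2\rceil$ consecutive groups of at most two. Let $J$ be the union of one group, and let $J'$ be the union of its members on which $V$ excludes 1. Then $J'$ is an interval, possibly empty.

On $J'$ both rails of $M$ satisfy $\|\mathrm{en}\|\le5\eta$. By Lemma 3(a), $M$ excludes some value $c$ on $J'$. On each remaining member of the group, $V$ excludes 0. Thus

$$\|[V=0]\wedge[M=c]\|_J\le2\eta+4\eta,$$

and so $\|\mathrm{en}(W^c)\|_J\le7\eta$. Lemma 3(b), applied to the groups, gives the bound. □

**Proof of Lemma 5.** We define *reliable* variables in topological order. A variable is reliable if it is not faulty and, in each bundle that it reads, more than $3/4$ of the positions it inspects are reliable.

By induction, unreliable variables have density at most $9\eta\le1/8$ in every bundle. Indeed, by Lemma 1 each bundle being read disqualifies a fraction at most $\eta$ of the readers, or at most $4\eta$ if it is four times as wide. Faults disqualify a further fraction at most $\eta$. In particular, the variable of a bundle of width 1 is reliable.

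We simulate the blueprint run while keeping the following invariant: unreliable variables are 0, and each reliable variable has the blueprint value of its bundle. Under this invariant, every test made by a reliable variable has the same truth value as in the blueprint. A blueprint flip is therefore simulated by flipping the reliable variables of that bundle one after another. These flips do not affect each other, since there are no edges within a bundle. At the end, the invariant gives the required outcome. □

**Proof of Lemma 6.** The root flips at most once, so each rail of $S_0$ flips at most twice. Hence $S_0$ has at most five phases. By Lemma 4, on every interval we have $\mathrm{ph}(X_0)\le5+2p\le s-1$.

We use downward induction on $j$. If $j=n+1$, then $a$ falsifies some clause, say the $t$-th. All the values tested by $\psi_t$ are excluded on $I$, so $Y_t$ is steady. Each later Gate adds at most one phase, which gives $\mathrm{ph}(Z_{n+1},I)\le m\le s$.

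Now let $j\le n$. We have $\mathrm{ph}(X_{j-1},I)\le s-1$, by the first paragraph if $j=1$ and by hypothesis otherwise. By (3), $I$ can be partitioned into at most $2^{q_j}s$ intervals $J$ on which $X_j$ is steady. Note that

$$2^{q_j}s(s+1)\le2^{r_j}.$$

Suppose that $x_j$ is existential. Then $\Phi[a,0]$ and $\Phi[a,1]$ are both false, so the induction hypothesis gives $\mathrm{ph}(Z_{j+1},J)\le s$ for every $J$. Hence $\mathrm{ph}(Z_{j+1},I)\le2^{r_j}$, and (3) gives $\mathrm{ph}(Z_j,I)\le4$.

Suppose that $x_j$ is universal, and choose $b$ such that $\Phi[a,b]$ is false. If $X_j$ excludes $b$ on $J$, then $E_j^b$ is steady on $J$. Otherwise $X_j$ excludes $1-b$ on $J$, and the induction hypothesis and Lemma 4 give $\mathrm{ph}(E_j^b,J)\le s+1$. Summing over $J$ gives $\mathrm{ph}(E_j^b,I)\le2^{r_j}$. Therefore $\mathrm{ph}(D_j^b,I)\le4$ and $\mathrm{ph}(Z_j,I)\le5$. □

**Proof of Lemma 7.** Let $P$ be an initial interval of the run. Since the run starts at zero, a variable that is 1 at some time in $P$ was enabled in $P$. Lemma 1 therefore gives, for every bundle $B$,

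$$\|\mathrm{en}(B)\|_P\le5/8\quad\Longrightarrow\quad\|\mathrm{hi}(B)\|_P\le\eta. \tag{4}$$

By (2) and (4), if $\|\mathrm{en}(H_i)\|_P\le5/8$, then $\|\mathrm{en}(H_{i'})\|_P\le2\eta$ for all $i'>i$.

Let $P_e$ be the union of the first $e$ intervals of an optimal partition for $Z_1$. We claim that $\|\mathrm{en}(H_i)\|_{P_e}\le2\eta$ for all $i>2e$. This is trivial for $e=0$. On the next interval, $Z_1$ excludes the value tested by $H_i$ for some $i\in\{2e+1,2e+2\}$. For this $i$ we have $\|\mathrm{en}(H_i)\|_{P_{e+1}}\le2\eta+3\eta$. The preceding observation then gives the claim for $e+1$.

There are at most five intervals, so $\|\mathrm{en}(F_0)\|\le2\eta$ over the whole run. The bundle $F_i$ uses one quarter of the indices of $F_{i-1}$. By (2), (4) and induction, $\|\mathrm{en}(F_i)\|\le4\eta+\eta$ for every $i$. As $5\eta<1$, the variable $O$ is never enabled. □

**Proof of Lemma 8.** We work in the blueprint.

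*The clock.* Let $L_j=q_1+\dots+q_j$ and $L=L_{n+1}$. Write $V_0=X_0$ and $V_{i+1}=\mathrm{Double}(V_i)$, so that $X_j=V_{L_j}$. When $V_i$ and its auxiliary copy $V_i'$ both have values, updating $V_{i+1}$ gives it the value $V_i\oplus V_i'$.

First raise $S_0^0$. Update the other source and clock signals in topological order, so that all have value 0. Next raise $S_0^1$, raise $R$, and lower $S_0^0$. Updating $S_1,\dots,S_{2p}$ now gives $V_0$ the value 1. Then call $\mathrm{Count}(0)$, where $\mathrm{Count}(L)$ only marks a *tick* and, for $i<L$, $\mathrm{Count}(i)$ does the following:

1. update $V_{i+1}$, which becomes 1, and call $\mathrm{Count}(i+1)$;
2. update $V_i'$;
3. update $V_{i+1}$, which becomes 0, and call $\mathrm{Count}(i+1)$.

The stated values follow by induction from this invariant. On entry to $\mathrm{Count}(i)$ we have $V_i\ne V_i'$, on exit we have $V_i=V_i'$, and at both moments all later clock signals have value 0.

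At the ticks, $(V_1,\dots,V_L)$ runs through all binary strings in decreasing order. A *$j$-block* is a maximal sequence of consecutive ticks on which the first $L_j$ digits are constant, where $L_0=0$. Each $(j-1)$-block consists of $2^{q_j}$ consecutive $j$-blocks, on which $X_j$ takes the values $1,0,1,0,\dots$

*Evaluating the formula.* At each tick we may process the later signals in topological order without disturbing the clock. The value of a signal at a tick is its value after it has been processed. A signal *beats $t$ times* if it has the values $1,0,\dots,1,0$ at some increasing sequence of $2t$ ticks. By Example 2, if $V$ beats $2t$ times, then $\mathrm{Halve}(V)$ can be made to beat $t$ times in the same period, from any starting state.

We prove the following claim by downward induction on $j$. Suppose that $(X_1,\dots,X_{j-1})=a$ on a $(j-1)$-block and that $\Phi[a]$ is true. Then $Z_j$ can be made to beat $2^{q_j-2}$ times in that block, from any state of the matrix and quantifier signals.

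For $j=n+1$, every $\psi_t$ holds throughout the block. Updating $Y_1,\dots,Y_m$ at each tick makes $Z_{n+1}$ follow $X_{n+1}$, which beats $2^{q_{n+1}-1}$ times.

Let $j\le n$. In every $j$-block with $X_j=b$ and $\Phi[a,b]$ true, the induction hypothesis makes $Z_{j+1}$ beat $2^{q_{j+1}-2}=2^{r_j}$ times. If $x_j$ is existential, each such block gives one beat of $Z_j$, and there are at least $2^{q_j-1}$ of them.

If $x_j$ is universal, every $j$-block is of this kind. In a block with $X_j=b$, we let $E_j^b$ follow $Z_{j+1}$, so $D_j^b$ can beat once. By omitting its later updates, we can leave $D_j^b$ with either value. Meanwhile we leave $D_j^{1-b}$ untouched. Two consecutive blocks thus let us give both signals the value 1 and update $Z_j$ to 1. The next two do the same for 0. We obtain one beat for every four blocks, which proves the claim.

*Finishing.* Since $\Phi$ is true, $Z_1$ beats $2^{q_1-2}\ge6$ times. We use these beats to raise $H_1,\dots,H_{11}$ in order, and then raise $F_1,\dots,F_{2p}$. Finally, we set all bundles except $R$ and $O$ to 0 in topological order. The rails of $S_0$ prefer 0 because $R=1$. Every other rule involved is false once the bundles it reads are 0. The resulting outcome is $o$. □

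**Proof of Theorem 1.** There are $O(n^2p+m)=O(s^3)$ bundles of width $N=s^4$, and at most four bundles of each smaller width. So there are $O(s^7)$ variables, and $\sum_B1/\mathrm{width}(B)$ is bounded by an absolute constant $c_0$.

Each rule reads at most eight bundles, so the in-degree is at most $8d$. Each $x_j$ occurs in at most three clauses, so every bundle is read by a bounded number of bundles. Each of these is at most four times as wide, so the out-degree is $O(d)$. Let $k$ bound both degrees. The tables have constant size, and the construction takes polynomial time.

If $\Phi$ is true, then every mild variant entails $o>o'$, by Lemmas 8 and 5. If $\Phi$ is false, then none does, by Lemma 6 with $j=1$ and Lemma 7.

In a CP-net drawn from $\mathcal Q$, each variable is faulty with probability at most $\beta=2^k\delta$, independently of the others. Suppose that $\beta\le\eta/2$. The number of faults in a bundle of width $w$ has mean and variance at most $\beta w$. By Chebyshev's inequality, it exceeds $\eta w$ with probability at most $4\beta/(\eta^2w)$. The induced CP-net therefore fails to be mild with probability at most $4c_0\beta/\eta^2$. Take

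$$K=2^k\max\{4c_0/\eta^2,\;2/\eta\}.$$

Both bounds follow. If $\beta>\eta/2$, then $K\delta\ge1$ and they are trivial.

For membership in PSPACE, enumerate the induced CP-nets. Dominance in each is a reachability question among outcomes, which Savitch's theorem decides in polynomial space. Sum the probabilities of those that entail $o>o'$, using the product of all row denominators as a common denominator. □

**Proof of Corollary 1.1.** (a) Modify $C_\Phi^\delta$ so that $R$ prefers 1 with probability $2/3$. Conditioned on $R$ preferring 1, this PCP-net is $\delta$-close to $C_\Phi$.

If $\Phi$ is true, then $\mathbb P(o>o')\ge0.66$, while $\mathbb P(o'>o)\le1/3$ by (1). If $\Phi$ is false, then $\mathbb P(o>o')\le0.01$. On the other hand, $o'>o$ holds whenever $R$ prefers 0 and the all-zero row of $O$ prefers 0. So $\mathbb P(o'>o)\ge(1-\delta)/3\ge0.33$.

(b) Draw a CP-net from $C_\Phi^\delta$ and run the algorithm on it. This decides $\Phi$ with error at most $1/4+1/100<1/3$.

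(c) Take $\Phi=\exists x_1\cdots\exists x_n\,(x_1)$. Then $v=O(n^7)$, and $Z_1=\mathrm{Halve}^r(Z_{n+1})$ with $r=\sum_jr_j\ge n^2$. With probability at least $0.99$ the induced CP-net is mild, and then it entails $o>o'$. By Lemma 7, $Z_1$ has at least six phases in any run from $o'$ to $o$. By (3), $Z_{n+1}$ has at least $3\cdot2^r$ phases, so the run contains at least that many outcomes. □

**Proof of Lemma 9.** By symmetry, $u_0$ and $u_1$ have the same mean $\alpha$. We always have $u_*\le u_0+u_1$.

With positive probability the tables are as follows: each $A_b$ prefers 1 exactly when $R=0$, and each $T_b$ prefers 1 exactly when $R=0$, $A_b=1$ and $A_{1-b}=0$. Then $u_b=1$, since we can raise $A_b$, $T_b$ and $R$ and then lower $A_b$ and $T_b$. However, neither $A_0$ nor $A_1$ can fall while $R=0$. No run can therefore enable both outputs, and $u_*=1$.

Hence $\mathbb Eu_*<2\alpha$. Set $\gamma=(2\alpha-\mathbb Eu_*)/4$ and $\tau=\alpha-\gamma=(2\alpha+\mathbb Eu_*)/4$. These numbers are rational and have the stated properties. □

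**Proof of Theorem 2.** We have $\ell=O(\log n)$, $\nu=n^{O(1)}$ and $g,h=O(\log n)$. The in-degree is at most $\max\{3\ell,h\}$, so the graph and its tables have polynomial size. A longest path visits $R$, some $A_b$, an output, a relay and a terminal.

If $R$ prefers 0, then $o>o'$ fails. We condition on $R$ preferring 1, which has probability $1-\delta$. Call the switch tables *typical* if, for every variable of $\varphi$, its $\ell$ switches satisfy

$$\textstyle\sum u_0>\tau\ell,\qquad\sum u_1>\tau\ell,\qquad\sum u_*<2\tau\ell.$$

By Lemma 9 and Hoeffding's inequality, each condition fails with probability at most $e^{-2\gamma^2\ell}$. So the tables are typical with probability at least $1-1/(2n)$.

A run *asserts* a literal if it uses at least $t$ of that literal's outputs. If it asserts a literal of a clause, then every probe of that clause contains a used output. If it asserts none, then some probe of that clause is entirely unused.

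*Suppose that $\varphi$ is unsatisfiable.* With probability at least $1-\nu\delta^g\ge1-1/(2n)$, every probe has a detector whose terminal prefers 0 in its all-zero row. Assume this, assume that the switch tables are typical, and suppose that there is a run from $o'$ to $o$.

Its restriction to any switch and $R$ is a local run. Since $\sum u_*<2t$, it does not assert two opposite literals. Some clause therefore has no asserted literal, and one of its probes stays zero throughout. The relays of that probe have constant parents and must end at 0, so they never flip. One of its terminals then cannot rise, a contradiction. Thus the dominance probability is at most $1/n$.

*Suppose that $\varphi$ is satisfiable.* Fix typical switch tables and a satisfying assignment. For each true literal, choose $t$ switches that have a local run using the output of that literal. Combine these local runs by performing all flips that precede the flip of $R$, then flipping $R$, and then performing the remaining flips. This base run asserts all true literals and returns every switch to zero. It does not depend on the tables of the detectors.

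Consider one detector. At some time in the base run, its probe has a nonzero assignment $y$. Call a relay *responsive* if it prefers 1 at $y$ and prefers 0 at the zero assignment. The relays are responsive independently, each with probability $\delta(1-\delta)$.

We may raise any subset of the responsive relays at that time and lower them after the base run. If there are $J$ responsive relays, this lets us present $2^J\ge J$ different rows to the terminal. The terminal can be raised unless all these rows prefer 0. This failure has probability at most

$$\mathbb E\big[(1-\delta)^J\big]=\big(1-\delta^2(1-\delta)\big)^h\le e^{-\delta^2h/2}\le\frac1{2n\nu g}.$$

With probability at least $1-1/(2n)$, none of the $\nu g$ detectors fails. Flips in one detector affect neither the base run nor any other detector, so we can insert them all and obtain a run from $o'$ to $o$. The dominance probability is therefore at least $(1-\delta)(1-1/n)$. □

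**Proof of Corollary 2.1.** By (1), the estimate $\rho/2$ has error at most $\rho/2$, whose mean is $1/4$.

Suppose that some algorithm has mean error at most $1/4-\varepsilon$. We may truncate its output to $[0,1]$. Drawing the row probabilities and then the rows gives uniformly random tables. Hence, on $G_\varphi$, the mean of the true dominance probability is the dominance probability in $\mathcal U_{1/2}(G_\varphi)$.

By Theorem 2, the algorithm's mean output is at least $1/4+\varepsilon-1/n$ if $\varphi$ is satisfiable, and at most $1/4-\varepsilon+1/n$ otherwise. We may take $n\ge2/\varepsilon$. Averaging $O(\varepsilon^{-2})$ independent trials and comparing the result with $1/4$ then decides satisfiability with bounded error. □
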